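\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\T}{\mathsf T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\hmu}{\widehat\mu_n}
\newcommand{\hnu}{\widehat\nu_n}
\newcommand{\hf}{\widehat f_{\eps,n}}

\title{Polynomial Stability and Uniform Statistical Convergence of\\
Sinkhorn Potentials for Almost Every Marginal}
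\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider entropic optimal transport potentials under the quotient supremum
loss, for a fixed Lipschitz cost on an arbitrary compact metric space whose
packing numbers are $O(r^{-d})$, $d\ge1$. On disconnected spaces the
residual-stability constant of the Sinkhorn map can be exponential in
$1/\eps$. We prove that this happens only for a null set of marginals. After
an arbitrarily small random perturbation of one marginal, with a law that does
not depend on the cost or on the other marginal, the stability constant at any
given $\eps$ is at most of order $\eps^{-d}$. The empirical potential then has
error at most of order $\eps^{1-3d/2}n^{-1/2}$ for every sample size $n$. Both
bounds hold up to powers of $\log(1/\eps)$. Almost surely, polynomial bounds
with larger exponents hold for all $\eps$ at once, and the Kantorovich
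potential is unique and H\"older stable with every exponent below $1/(2d+1)$.
Matching lower bounds show that the exponents $d$, $3d/2-1$ and $1/(2d+1)$ are
optimal. We also show that a single random parameter, the weight of one added
atom, gives a stability estimate in $L^1$ that is free of the dimension.
\end{abstract}

\section{Introduction}

Fix compact metric spaces $(\cX,d_\cX)$ and $(\cY,d_\cY)$, probability measures
$\mu$ on $\cX$ and $\nu$ on $\cY$, and a continuous cost $c$ that is Lipschitz
in its first argument. We rescale so that
\[
 \operatorname{diam}\cX\le1,\qquad |c(x,y)-c(x',y)|\le d_\cX(x,x').
\]
For $0<\eps\le1$ put
\[
 \T_\mu u(y)=-\eps\log\int e^{(u(x)-c(x,y))/\eps}\mu(\dd x),\qquad
 \T_\nu v(x)=-\eps\log\int e^{(v(y)-c(x,y))/\eps}\nu(\dd y).
\]
The Sinkhorn map $\Phi_\eps=\T_\nu\T_\mu$ has a fixed point $f_\eps$, unique up
to a constant, and we set $g_\eps=\T_\mu f_\eps$. Replacing $\mu,\nu$ by the
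empirical measures $\hmu,\hnu$ of two independent samples of size $n$ defines
$\widehat\Phi_{\eps,n}$ and its fixed point $\hf$. Errors are measured by
$d_\infty(u,v)=\frac12\osc(u-v)$.

Write $\Lip_a$ for the $a$-Lipschitz functions on $\cX$. The class $\Lip_1$
contains $f_\eps$, $\hf$ and all Sinkhorn iterates. The
\emph{residual-stability constant} $K_\eps$ is the smallest number such that
\begin{equation}\label{eq:K}
 d_\infty(u,f_\eps)\le K_\eps\,d_\infty(u,\Phi_\eps u)
 \qquad\text{for all }u\in\Lip_1 .
\end{equation}
Belomestny \cite{B} showed that a bound $K_\eps\le K_0\eps^{-r}$, combined with
entropy conditions, yields the rate $n^{-1/2}$ with a constant polynomial in
$1/\eps$. He obtained polynomial constants for nearly separable costs and for
a class of finite models. He left general geometries open and pointed to
disconnected domains as the obstruction.

The obstruction is real. For uniform marginals on two points and
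$c=\mathbf 1_{\{x\ne y\}}$, linearizing $\Phi_\eps$ gives
$K_\eps\ge\cosh^2(1/(2\eps))$. This example relies on an exact equality
$\mu(S)=\nu(T)$ between the masses of two clusters, so one may hope that it is
exceptional. Counting does not prove this. A Cantor set has about $\eps^{-d}$
clusters at scale $\eps$, hence exponentially many unions of clusters, and
exponentially accurate equalities between their masses are to be expected. We
show that polynomial stability nevertheless holds for almost every marginal,
on every finite-dimensional compact space and for every Lipschitz cost.

Here ``almost every'' is understood as in smoothed analysis. An arbitrary model
$(\mu_0,\nu,c)$ is fixed first, and $\mu$ is a small random perturbation of
$\mu_0$. The data are drawn from $(\mu,\nu)$, the target is the potential of
$(\mu,\nu)$, and the estimator is the usual one.

\paragraph{Contributions.}
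Let $d\ge1$ bound the dimension of $\cX$. No condition is placed on $\nu$, on
the dimension of $\cY$, or on the connectedness of either space. We omit
logarithms of $1/\eps$ in this summary.
\begin{enumerate}
\item We show that quadratic growth of the dual objective in $L^2(\mu)$ and a
lower bound on the masses of balls imply the global estimate \eqref{eq:K}, a
uniform statistical bound for all $n$, and linear convergence of Sinkhorn's
algorithm (Theorem~\ref{thm:det}).

\item We prove this growth for randomly perturbed marginals. For each $\eps$,
outside an event of any prescribed small probability,
\[
 K_\eps\lesssim\eps^{-d},\qquad
 d_\infty(\hf,f_\eps)\lesssim\eps^{1-3d/2}\sqrt{\log(e/\delta)/n},
\]
where the second bound holds with sampling probability $1-\delta$
(Theorem~\ref{thm:main}). Almost surely, $K_\eps=O(\eps^{-r})$ for all $\eps$
simultaneously and every $r>3d$ (Theorem~\ref{thm:as}).

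\item At $\eps=0$ the potential is almost surely unique, and it is H\"older
stable from $W_1$ to $d_\infty$ with every exponent below $1/(2d+1)$
(Theorem~\ref{thm:zero}). This covers the distance cost, and it gives a
polynomial rate for $f_\eps\to f_0$.

\item One parameter is enough to remove the degeneracy. For almost every small
$t$, the dual objective of $((1-t)\mu_0+t\delta_{x_0},\nu)$ grows quadratically
in $L^1(\mu_0)$, on any compact space. Under a lower-mass condition, $K_\eps$
is polynomial for almost every such $t$ (Theorem~\ref{thm:one}).

\item The exponents $d$, $3d/2-1$ and $1/(2d+1)$ cannot be improved by another
random contamination or by another estimator (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Literature overview}

\paragraph{Statistical estimation of Sinkhorn potentials.}
Rigollet and Stromme \cite{RS} proved dimension-free parametric rates with
constants exponential in $1/\eps$. Stromme \cite{S} obtained polynomial
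constants for the potentials when one marginal is supported on an embedded
manifold. Gonz\'alez-Sanz, Nutz and Stromme \cite{GNS} bounded the squared
empirical $L^2$ error by $\eps^{-(7d+4)}/n$, for convex supports and densities
bounded above and below. Polynomial constants under the uniform loss were
studied in \cite{B}. Leung, Okada and Wong \cite{LOW} found minimax rates over
all marginals on a cube for the entropic cost and the coupling density. These
two quantities can be estimated well even when the potentials cannot.

\paragraph{Stability of the dual problem.}
Delalande and M\'erigot \cite{DM} derived stability of Brenier potentials from
a variance inequality for the Kantorovich functional; see \cite{HZ,LM} for
recent developments. Chizat, Delalande and Va\v{s}kevi\v{c}ius \cite{CDV} used
inequalities of this kind to obtain polynomial contraction rates for Sinkhorn's
algorithm, and our proof of Theorem~\ref{thm:det}(iii) follows their scheme. In
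these works the growth comes from the geometry of the source measure. For
disconnected supports, Staudt, Hundrieser and Munk \cite{SHM} proved uniqueness
of Kantorovich potentials under a nondegeneracy condition. Quantitative
uniqueness is studied by Ford \cite{F}, and qualitative convergence as
$\eps\downarrow0$ by Nutz and Wiesel \cite{NW}.

\paragraph{Genericity and smoothed analysis.}
Perturbing the constraints of a linear program to remove degeneracy is
classical \cite{Ch}. Its quantitative study belongs to smoothed analysis
\cite{ST}, and our null sets are in the spirit of prevalence \cite{HSY}. In
finite dimension, almost every linear perturbation of a convex function is
nondegenerate, by Alexandrov's theorem \cite{DL}. Lemma~\ref{lem:line} is a
quantitative one-dimensional form of this fact, related to the isolation lemmas
of \cite{BV}. We also use Stampacchia's truncation method \cite{St} and the
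Stein--Weiss argument for adding weak-type bounds \cite{SW}.

\paragraph{Positioning of the present work.}
We obtain growth from convexity with respect to the marginal, which is
available on every space. To our knowledge, this gives the first polynomial
bounds for Sinkhorn and Kantorovich potentials that cover all Lipschitz costs
on all finite-dimensional compact spaces. The exponents are optimal in this
generality. Smaller ones may hold on regular connected domains.

\section{Parametric Rates from Quadratic Growth}

\subsection{The Dual Gap and a Truncation Principle}

\begin{assumption}\label{ass:dim}
There are $M,d\ge1$ such that, for $0<r\le1$, every subset of $\cX$ with
pairwise distances greater than $r$ has at most $Mr^{-d}$ points.
\end{assumption}

This assumption is in force unless stated otherwise, and $C$ denotes a constant
that depends only on $M$ and $d$. Balls are closed, and $Ph=\int h\dd P$. The
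semi-dual objective and its gap are
\[
 G_\eps(u)=\mu u+\nu(\T_\mu u),\qquad D_\eps(h)=G_\eps(f_\eps)-G_\eps(f_\eps+h).
\]
For $\eps=0$ we put $\T_\mu u(y)=\min_{x\in\cX}\{c(x,y)-u(x)\}$, and $f_0$
denotes a Kantorovich potential, that is, a maximizer of $G_0$ that belongs to
$\Lip_1$. By duality, $G_\eps(f_\eps)$ equals the minimum of
$\pi c+\eps\,\mathrm{KL}(\pi\mid\mu\otimes\nu)$ over couplings \cite{N}. Let
$\cH_\eps$ be the class of Borel functions with
$|h(x)-h(x')|\le2d_\cX(x,x')+4\eps$ for all $x,x'$.

\begin{definition}
For $\eps>0$, the \emph{growth constant} $A_\eps$ is the smallest $A\ge1$ such
that
\[
 \Var_\mu h\le A\,D_\eps(h)\qquad\text{for all }h\in\cH_\eps .
\]
The \emph{local mass} is $m_\eps=\inf_x\mu(B(x,\eps/2))$.
\end{definition}

In the rest of this section $\eps>0$, $A\ge A_\eps$ and $0<m\le m_\eps$. Let
$z_1,\dots,z_J$ be a maximal set with pairwise distances greater than $\eps$,
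and let $Q_1,\dots,Q_J$ be its Voronoi partition. We call the $Q_j$
\emph{cells}. Since $B(z_j,\eps/2)\subset Q_j\subset B(z_j,\eps)$, we have
$\mu(Q_j)\ge m$ and $J\le1/m$. Finally, for a probability measure $P$ on $\cX$,
set
\[
 \Gamma_P(h)=\eps\log P(e^{h/\eps})-Ph,\qquad
 p(x,y)=e^{(f_\eps(x)+g_\eps(y)-c(x,y))/\eps},\qquad \pi_y=p(\cdot,y)\mu .
\]

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $\Gamma_P$ is convex and $2$-Lipschitz in the supremum norm, and
$0\le\Gamma_P(h)\le\osc h$. If $P\le\kappa P'$, then
$\Gamma_P\le\kappa\Gamma_{P'}$. Moreover,
$\Gamma_P\ge\sum_jP(Q_j)\Gamma_{P(\cdot\mid Q_j)}$. If $\osc h\le8\eps$, then
$C^{-1}\Var_Ph\le\eps\Gamma_P(h)\le C\Var_Ph$.
\item[(b)] $D_\eps(h)=\int\Gamma_{\pi_y}(h)\nu(\dd y)$. The function $\log p$
is $(2/\eps)$-Lipschitz in $x$, and $p\le e/m$.
\item[(c)] For $h\in\cH_\eps$ there is $\omega_h\ge0$ with
$\mu\omega_h=D_\eps(h)$ such that
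\[
 (h(x)-h(x'))^2\le C\eps\{\omega_h(x)+\omega_h(x')\}
 \qquad\text{whenever }d_\cX(x,x')\le2\eps .
\]
\item[(d)] For $h\in\Lip_2$ we have
$\|h-\mu h\|_\infty\le\eps+\sqrt{\Var_\mu(h)/m}$.
\end{enumerate}
\end{lemma}

The next lemma passes from variances to the supremum norm. It will be applied
both to the population and to the sample.

\begin{lemma}\label{lem:trunc}
Let $\nu'$ be a probability measure on $\cY$ and let $(\gamma_y)$ be a Markov
kernel from $\cY$ to $\cX$. For bounded $\varphi$ define
\[
 D(\varphi)=\int\Gamma_{\gamma_y}(\varphi)\nu'(\dd y),\qquad
 \alpha^\varphi=\int\frac{e^{\varphi/\eps}\gamma_y}{\gamma_y(e^{\varphi/\eps})}\,\nu'(\dd y),
 \qquad\alpha=\alpha^0 .
\]
Assume that $\gamma_y\le E\alpha$ and $\alpha(B(x,2\eps))\ge1/E$ for all $x,y$.
Let $h\in\Lip_2$ satisfy $(1-\eta)\alpha\le\alpha^h\le(1+\eta)\alpha$ with
$\eta>0$. Suppose that, for some $A'>0$ and $\tau\ge0$,
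\begin{equation}\label{eq:defective}
 \Var_\alpha\varphi\le A'D(\varphi)+\tau^2\alpha(\varphi\ne0)
\end{equation}
for $\varphi=(h-t)_+$ and $\varphi=-(t-h)_+$, with $\min h\le t\le\max h$. Then
\[
 \osc_y\,\eps\log\gamma_y(e^{h/\eps})\le C(A'\eta+\tau)\log(eE).
\]
\end{lemma}

\subsection{The Growth Theorem}

\begin{theorem}\label{thm:det}
\begin{enumerate}
\item[(i)] $K_\eps\le CA\eps^{-1}\log(e/m)$.
\item[(ii)] For every $n\ge1$ and $\delta\in(0,1)$, with probability at least
$1-\delta$,
\[
 d_\infty(\hf,f_\eps)\le CA\log\frac em\,
 \sqrt{\frac{\log(e/(\eps m\delta))}{nm}} .
\]
\item[(iii)] For $u\in\Lip_1$ and $k\ge1$,
$\;d_\infty(\Phi_\eps^ku,f_\eps)\le C\sqrt{A/m}\;e^{-k\eps/(16A)}$.
\end{enumerate}
\end{theorem}

The growth constant changes slowly with $\eps$. The square root in the
following statement is what later permits a union bound over $\eps$.

\begin{lemma}\label{lem:cont}
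Suppose in addition that $m\le\eps$. If $\eps'=(1+\theta)\eps\le1$ and
$0\le\theta\le\sqrt{\eps m/A}\big/(2\log(e/m))$, then $A_{\eps'}\le CA$.
\end{lemma}

\section{Polynomial Dependence for Almost Every Marginal}

\subsection{Growth in One Random Direction}

For a signed measure $\zeta$ of total mass zero and $\eps\in[0,1]$, let
$R_\eps(\zeta)\in[0,\infty]$ be the smallest constant such that
\[
 (\zeta h)^2\le R_\eps(\zeta)\,D_\eps(h)\qquad\text{for all }h\in\cH_\eps .
\]
When $\eps=0$, we require this for every choice of $f_0$.

\begin{lemma}\label{lem:line}
Let $\lambda,\lambda',\mu_*$ be probability measures on $\cX$ with
$\mu_*\ge2a(\lambda+\lambda')$ for some $a>0$. Suppose that $d_\cX(x,x')\le r$
for all $x\in\operatorname{supp}\lambda$ and
$x'\in\operatorname{supp}\lambda'$. Let $\mu=\mu_*+t(\lambda-\lambda')$, with
$t$ uniform on $[-a,a]$. Then, for $\eps\in[0,1]$ and $s>0$,
\[
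 \Prob\bigl(R_\eps(\lambda-\lambda')>s\bigr)\le\frac{C(r+\eps)}{as}.
\]
The constant is universal, and Assumption~\ref{ass:dim} is not needed.
\end{lemma}

\subsection{The Multiscale Model Class}

For $k\ge0$ let $Z_k\subset\cX$ be a maximal set with pairwise distances
greater than $2^{-k}$. Thus $Z_0$ is a single point. Give each $z\in Z_k$,
$k\ge1$, a parent $z^-\in Z_{k-1}$ at distance at most $2^{1-k}$. For each
$k\ge0$ and $z\in Z_k$, choose any probability measure $\lambda_{k,z}$ on
$B(z,2^{-k})$.

\begin{definition}\label{def:model}
Let $\mu_0$ be any probability measure on $\cX$, let $0<\sigma\le1/2$, and let
the variables $\xi_{k,z}$ be independent and uniform on $[1/4,3/4]$. The
\emph{$\sigma$-perturbation} of $\mu_0$ is
\[
 \mu=(1-\sigma)\mu_0+\sum_{k\ge1}w_k\sum_{z\in Z_k}
 \bigl\{\xi_{k,z}\lambda_{k,z}+(1-\xi_{k,z})\lambda_{k-1,z^-}\bigr\},
 \qquad w_k=\frac{\sigma}{k(k+1)|Z_k|}.
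\]
\end{definition}

This is a probability measure within $\sigma$ of $\mu_0$ in total variation.
One may always take $\lambda_{k,z}=\delta_z$. If $\mu_0(B(x,r))\asymp r^d$, one
may instead take $\lambda_{k,z}=\mu_0(\cdot\mid B(z,2^{-k}))$, and then
$\mathrm d\mu/\mathrm d\mu_0=1+O(\sigma)$ uniformly.

\begin{theorem}\label{thm:main}
Fix any $c$, $\nu$ and $\mu_0$, and let $\mu$ be the $\sigma$-perturbation of
$\mu_0$. Let $\eps\in(0,1]$, $\beta\in(0,1)$ and $\ell=\log(e/(\sigma\eps))$.
With probability at least $1-\beta$ over $\mu$,
\[
 A_\eps\le\frac{C\ell^5}{\sigma\beta}\,\eps^{1-d},\qquad
 K_\eps\le\frac{C\ell^6}{\sigma\beta}\,\eps^{-d}.
\]
For each such $\mu$, each $n\ge1$ and each $\delta\in(0,1)$, with probability
at least $1-\delta$ over the samples,
\[
 d_\infty(\hf,f_\eps)\le\frac{C\ell^7}{\sigma^{3/2}\beta}\;
 \eps^{1-3d/2}\sqrt{\frac{\ell+\log(1/\delta)}{n}} .
\]
Moreover, from any starting point in $\Lip_1$, Sinkhorn's algorithm reaches
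accuracy $\tau\in(0,1)$ in $d_\infty$ within
$C\ell^5(\sigma\beta)^{-1}\eps^{-d}\{\ell+\log(1/(\beta\tau))\}$ iterations.
\end{theorem}

The exceptional event above depends on $\eps$. The next theorem gives a single
null set, and so verifies the stability hypothesis of \cite{B} for almost every
marginal.

\begin{theorem}\label{thm:as}
In the same setting, let $r>3d$. Almost surely there is $K_0<\infty$ such that
$K_\eps\le K_0\eps^{-r}$ for all $\eps\in(0,1]$, and such that, for all
$\eps,n,\delta$,
\[
 d_\infty(\hf,f_\eps)\le K_0\,\eps^{1-r-d/2}\sqrt{\log(e/\delta)/n}
\]
with sampling probability at least $1-\delta$. If $\eps$ is restricted to the
dyadic values $2^{-i}$, the same holds for every $r>d$.
\end{theorem}

\subsection{The Unregularized Limit}

For another pair of marginals put $W=W_1(\mu,\mu')+W_1(\nu,\nu')$.

\begin{theorem}\label{thm:zero}
In the same setting, suppose that $c$ is also $1$-Lipschitz in $y$, and let
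$0<\vartheta<1/(2d+1)$. Almost surely, $f_0$ is unique up to a constant, and
there is $K_0<\infty$ such that
\[
 d_\infty(f'_\eps,f_0)\le K_0(W+\eps)^\vartheta
\]
for all $\mu',\nu'$, all $\eps\in[0,1]$ and every potential $f'_\eps$ of
$(\mu',\nu')$.
\end{theorem}

No genericity is required of $(\mu',\nu')$. In particular, they may be
empirical measures.

\subsection{A One-Parameter Model Class}

\begin{theorem}\label{thm:one}
Fix any $c,\nu,\mu_0$ and $x_0\in\cX$. Let $0<\sigma\le1/4$ and
$\mu=(1-t)\mu_0+t\delta_{x_0}$, with $t$ uniform on $[\sigma,2\sigma]$. Let
$\beta\in(0,1)$.
\begin{enumerate}
\item[(i)] Drop Assumption~\ref{ass:dim}. For each $\eps\in[0,1]$, with
probability at least $1-\beta$,
\[
 \|h-h(x_0)\|_{L^1(\mu_0)}^2\le\frac{C}{\sigma\beta}\,D_\eps(h)
 \qquad\text{for all }h\in\cH_\eps,
\]
where $C$ is universal. If $\eps=0$ and $c$ is also $1$-Lipschitz in $y$, then
on this event
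$\inf_{a\in\R}\|f_0'-f_0-a\|_{L^1(\mu_0)}\le C\sqrt{W/(\sigma\beta)}$ for all
$\mu',\nu'$.
\item[(ii)] Suppose that $\mu_0(B(x,r))\ge br^d$ for all $x$ and $0<r\le1$,
where $b>0$. For each $\eps\in(0,1]$, with probability at least $1-\beta$, we
have $A_\eps\le C\eps^{-d}/(b\sigma\beta)$. For Lebesgue-almost every
$t\in(0,1/2)$, the conclusions of Theorem~\ref{thm:as} hold with $r>3d+2$, and
with $r>d+1$ for dyadic $\eps$.
\end{enumerate}
\end{theorem}

\section{A matching minimax lower bound}

\subsection{A star-shaped submodel}

Fix $d\ge1$ and let $N_k=\lceil2^{kd}\rceil$. Let $\cX=\cY$ consist of a center
$o$ and disjoint sets $S_k$, $k\ge1$, with $|S_k|=N_k$. Put $|o|=0$ and
$|z|=2^{-k}$ on $S_k$, and define
\[
 c(x,y)=d_\cX(x,y)=(|x|+|y|)\mathbf 1_{\{x\ne y\}},\qquad
 \mu_0(z)=\frac1{k(k+1)N_k}\quad(z\in S_k).
\]
This space is compact. It satisfies Assumption~\ref{ass:dim}, because a set
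with pairwise distances greater than $r$ has at most one point with
$|z|\le r/2$.

\subsection{The lower bounds}

\begin{theorem}\label{thm:lower}
On this space, let $\mu$ be any random probability measure with
$\mu\ge\mu_0/2$ almost surely. There is a deterministic $\nu$ for which the
following statements hold almost surely.
\begin{enumerate}
\item[(i)] For infinitely many dyadic $\eps$,
$\;K_\eps\ge\eps^{-d}\big/\bigl(C\log^{d+3}(1/\eps)\bigr)$.
\item[(ii)] For the same $\eps$ and every $n\ge\eps^{-3d}$, there is $\nu'$
with $|\mathrm d\nu'/\mathrm d\nu-1|\le\eps^{-d/2}n^{-1/2}$ such that
\[
 \inf_{\widehat f}\ \max_{\tilde\nu\in\{\nu,\nu'\}}
 \bigl(\mu^{\otimes n}\otimes\tilde\nu^{\otimes n}\bigr)
 \left(d_\infty\bigl(\widehat f,f_\eps^{\mu,\tilde\nu}\bigr)\ge
 \frac{\eps^{1-3d/2}\,n^{-1/2}}{C\log^{3d/2+3}(1/\eps)}\right)\ge\frac14 .
\]
The infimum is over all estimators, including those that know $\mu$.
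\item[(iii)] There are $\nu_j\to\nu$ such that, for every
$\vartheta>1/(2d+1)$ and every choice of potentials,
$d_\infty(f_0^{\mu,\nu_j},f_0^{\mu,\nu})/W_1(\nu_j,\nu)^\vartheta\to\infty$.
\end{enumerate}
\end{theorem}

The theorem applies to Definition~\ref{def:model} and to every other
contamination of weight at most $1/2$ whose law is chosen before $\nu$. This
order matters. If the perturbation may depend on $c$, $\nu$ and $\eps$, the
dimension disappears from the exponent of $K_\eps$.

\begin{proposition}\label{prop:tilt}
On any compact $\cX$, for any $c,\nu,\mu_0$, $\eps\in(0,1]$ and
$\sigma\in(0,1/2]$, there is $w\in\Lip_2$ such that
$\mu\propto e^{\sigma w}\mu_0$ has $A_\eps\le C/\sigma$, with $C$ universal.
\end{proposition}

\section{Conclusion}

For a fixed Lipschitz cost on a finite-dimensional compact space, exponential
dependence on $1/\eps$ is confined to a null set of marginals, however
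disconnected the space may be. For a typical marginal and a given $\eps$, the
stability exponent is at most $d$, the statistical exponent is at most
$3d/2-1$, and both values are attained. We do not know whether the exponent
$3d$, which holds for all $\eps$ at once, can be lowered to $d$. Nor do we
claim that the statistical bound is sharp when $n<\eps^{-3d}$.

\appendix
\section{Proofs}

Throughout, $\Theta(t)=e^t-1-t$. We write $f,g,\Phi,\widehat\Phi$ without
subscripts when $\eps$ is fixed. We use freely that $\T_\mu$ and $\T_\nu$ are
nonexpansive for $d_\infty$, and that $\nu p(x,\cdot)=\mu p(\cdot,y)=1$ for all
$x,y$. The inequalities of Chernoff and Bernstein are used in their standard
forms \cite{BLM}.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) Convexity, the Lipschitz bound and the upper bound follow from the
definition. Minimizing over $v\in\R$ gives
\begin{equation}\label{eq:var}
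 \Gamma_P(h)=\eps\min_vP\,\Theta(h/\eps+v).
\end{equation}
Since $\Theta\ge0$, this yields nonnegativity, the comparison and the
inequality for cells. The second derivative of $s\mapsto\eps\Gamma_P(sh)$ is
the variance of $h$ under the probability measure proportional to
$e^{sh/\eps}P$. For $s\in[0,1]$ and $\osc h\le8\eps$, the density of this
measure lies in $[e^{-8},e^8]$. This proves the last claim.

(b) We have $\T_\mu(f+h)(y)=g(y)-\eps\log\pi_y(e^{h/\eps})$ and
$\int\pi_y\,\nu(\dd y)=\mu$, which gives the formula. Both $f$ and $c(\cdot,y)$
belong to $\Lip_1$. Hence $p(\cdot,y)\ge p(x,y)/e$ on $B(x,\eps/2)$, and
$1\ge m\,p(x,y)/e$.

(c) Let $v(y)$ attain the minimum in \eqref{eq:var} for $P=\pi_y$, and put
\[
 \omega_h(x)=\eps\int\Theta(h(x)/\eps+v(y))\,p(x,y)\,\nu(\dd y).
\]
Then $\mu\omega_h=D_\eps(h)$. If $d_\cX(x,x')\le2\eps$, we have
$|h(x)-h(x')|\le8\eps$ and $\nu(p(x,\cdot)\wedge p(x',\cdot))\ge e^{-4}$. Now
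use $\Theta(a)+\Theta(b)\ge(a-b)^2/C$, valid for $|a-b|\le8$.

(d) Average $h-\mu h$ over $B(x,\eps/2)$ and apply the Cauchy--Schwarz
inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
The function $s\mapsto D(s\varphi)$ is convex and vanishes at $0$. Its
derivative at $1$ is $(\alpha^\varphi-\alpha)\varphi$, so
$D(\varphi)\le(\alpha^\varphi-\alpha)\varphi$. Let $\varphi=(h-t)_+$. Then
$\varphi\ge h-t$, with equality on $\{\varphi\ne0\}$. Comparing denominators,
we get $\alpha^\varphi\le\alpha^{h-t}=\alpha^h$ on this set. For
$\varphi=-(t-h)_+$ the same comparison gives $\alpha^\varphi\ge\alpha^h$ on
$\{\varphi\ne0\}$. In both cases
\[
 D(\varphi)\le\eta\,\alpha|\varphi| .
\]

Let $t_0$ be an $\alpha$-median of $h$, let $t\ge t_0$, and take
$\varphi=(h-t)_+$. Since $\alpha(\varphi\ne0)\le1/2$, we have
$\alpha\varphi^2\le2\Var_\alpha\varphi$. By \eqref{eq:defective},
\[
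 \alpha\varphi^2\le2A'\eta\,\alpha\varphi+2\tau^2\alpha(h>t)
 \le\tfrac12\alpha\varphi^2+2(A'^2\eta^2+\tau^2)\,\alpha(h>t).
\]
With $b=6(A'\eta+\tau)$, Chebyshev's inequality gives
$\alpha(h>t+b)\le\frac19\alpha(h>t)$. The lower tail is treated in the same
way. Summing a geometric series, we obtain
\[
 \alpha\bigl(e^{\pm(h-t_0)/b}\bigr)\le3 .
\]

If $b\ge\eps$, restrict these integrals to $B(x,2\eps)$ to get
$|h(x)-t_0|\le4\eps+b\log(3E)$ for every $x$. This bounds $\osc h$, and the
claim follows. If $b<\eps$, Jensen's inequality gives
\[
 -b\log\gamma_y\bigl(e^{-(h-t_0)/b}\bigr)\le
 \eps\log\gamma_y\bigl(e^{(h-t_0)/\eps}\bigr)\le
 b\log\gamma_y\bigl(e^{(h-t_0)/b}\bigr).
\]
As $\gamma_y\le E\alpha$, the middle term is at most $b\log(3E)$ in absolute
value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}(i)]
Let $u\in\Lip_1$, $h=u-f$ and $\varrho=\osc(u-\Phi u)$. In the notation of
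Lemma~\ref{lem:trunc}, with $\gamma_y=\pi_y$ and $\nu'=\nu$, we have
$\alpha=\mu$ and
\begin{equation}\label{eq:marg}
 \alpha^h=e^{(u-\Phi u)/\eps}\mu .
\end{equation}
Both are probability measures, so $\|u-\Phi u\|_\infty\le\varrho$. If
$\varrho=0$, then $u$ is a fixed point. If $\varrho\ge\eps$, then
$d_\infty(u,f)\le1\le\varrho/\eps$. Otherwise the lemma applies with
$\eta=2\varrho/\eps$, $A'=A$, $\tau=0$ and $E=e/m$, and gives
\[
 d_\infty(\Phi u,f)\le d_\infty(\T_\mu u,\T_\mu f)\le CA\eps^{-1}\varrho\log(e/m).
\]
Adding $d_\infty(u,\Phi u)=\varrho/2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}(ii)]
Put
\[
 q=\log\frac em,\qquad L=\log\frac e{\eps m\delta},\qquad
 \eta=\sqrt{\frac L{nm}},\qquad S(y)=\hmu\,p(\cdot,y).
\]
The loss never exceeds $1$, so we may assume that $q\eta$ is smaller than any
fixed constant depending on $M$ and $d$.

\emph{Step 1: four events.} With probability at least $1-\delta$, the following
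hold together.
\begin{enumerate}
\item[(E1)] $\frac12\mu(Q_j)\le\hmu(Q_j)\le2\mu(Q_j)$ for all $j$.
\item[(E2)] $\sup_x|\hnu\,p(x,\cdot)-1|\le C\eta$.
\item[(E3)] $\max_j\hnu\bigl(p(z_j,\cdot)|S-1|\bigr)\le C\eta$.
\item[(E4)] For every $k$ and every $\psi:\cX\to[-2,2]$ that is constant on
cells and nonzero on at most $k$ of them,
\[
 D_\eps(\psi)\le2\int\Gamma_{\pi_y}(\psi)\,\hnu(\dd y)
 +\frac{Ck}n\bigl\{1+\|\psi\|_\infty(L+\log n)\bigr\}.
\]
\end{enumerate}
We allow failure probability $\delta/4$ for each. Event (E1) follows from
Chernoff's bound, since $J\le1/m$ and $nm=L/\eta^2$.

For (E2), take nets at the scales $\eps2^{-i}$, $i\ge0$, with at most
$M(2^i/\eps)^d$ points. Link each point $x$ of level $i\ge1$ to a nearest point
$x'$ of level $i-1$. Then $|p(x,\cdot)-p(x',\cdot)|\le C2^{-i}p(x,\cdot)$. This
increment is bounded by $C2^{-i}/m$, and its second moment under $\nu$ is at
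most $C4^{-i}/m$. At level $0$ the same bounds hold for $p(x,\cdot)$ itself. By
Bernstein's inequality, its empirical deviation exceeds $C2^{-i}(1+i)\eta$ with
probability at most $e^{-C'(1+i)L}$, where $C'$ can be made large by increasing
$C$. A union bound, summation along chains and continuity in $x$ give (E2).

For (E3), condition on a $\cY$-sample satisfying (E2), so that
$\hnu p(z_j,\cdot)\le2$. For each $y$, Bernstein's inequality bounds the moment
norm of order $3L$ of $S(y)-1$ by $C\eta$. By Minkowski's inequality the same
is true of $\hnu(p(z_j,\cdot)|S-1|)$. Markov's inequality leaves a total
failure probability of at most $Je^{-3L}\le\delta/4$.

For (E4), suppose first that $\psi$ takes values in $n^{-1}\mathbb Z$ and is
nonzero on exactly $k\ge1$ cells. There are at most $(4nJ)^k$ such functions.
The variable $\Gamma_{\pi_y}(\psi)$ lies in $[0,2\|\psi\|_\infty]$ and has mean
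$D_\eps(\psi)$ under $\nu$. By Bernstein's inequality, this mean exceeds twice
the empirical mean by more than $C\|\psi\|_\infty s/n$ with probability at most
$e^{-s}$. Take $s=Ck(L+\log n)$ and sum over $\psi$ and $k$. For general
$\psi$, round toward zero, which changes each $\Gamma_{\pi_y}(\psi)$ by at most
$2/n$.

\emph{Step 2: the empirical residual at $f$.} On $Q_j$, the function
$p(\cdot,y)$ is within a factor $e^2$ of $p(z_j,y)$. By (E1), therefore,
$C^{-1}\le S\le C$, and the measures $\gamma_y=p(\cdot,y)\hmu/S(y)$ satisfy
$\pi_y(Q_j)\le C\gamma_y(Q_j)$. We use the notation of Lemma~\ref{lem:trunc}
with these $\gamma_y$, with $\nu'=\hnu$, and with $h=\hf-f$. Then
\[
 \alpha^h=\hmu,\qquad \alpha=\rho\,\hmu,\qquad
 \rho(x)=\hnu\bigl(p(x,\cdot)/S\bigr)=e^{(f-\widehat\Phi f)(x)/\eps}.
\]
By (E2) and (E3), $\|\rho-1\|_\infty\le C\eta$. Thus the hypotheses of the
lemma other than \eqref{eq:defective} hold, with $E=C/m$ and with $C\eta$ in
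place of $\eta$.

\emph{Step 3: growth on the sample.} Let $\varphi$ be one of the truncations in
\eqref{eq:defective}. It belongs to $\Lip_2$, has constant sign, and satisfies
$\|\varphi\|_\infty\le\osc h\le2$. On each cell, let $\psi$ equal a median of
$\varphi$ under $\hmu(\cdot\mid Q_j)$. Then $|\varphi-\psi|\le4\eps$, so
$\psi/2\in\cH_\eps$. If $\psi\ne0$ on a cell, then $\varphi\ne0$ on at least
half of its empirical mass. The number $k$ of such cells therefore satisfies
$k\le C\alpha(\varphi\ne0)/m$.

A median lies within one standard deviation of the mean, and the measures
$\gamma_y(\cdot\mid Q_j)$ and $\hmu(\cdot\mid Q_j)$ agree up to a bounded
factor. By Lemma~\ref{lem:basic}(a),
\begin{equation}\label{eq:within}
 \gamma_y\bigl((\varphi-\psi)^2\bigr)\le
 C\sum_j\gamma_y(Q_j)\Var_{\gamma_y(\cdot\mid Q_j)}\varphi
 \le C\eps\,\Gamma_{\gamma_y}(\varphi).
\end{equation}
Next apply the comparison in Lemma~\ref{lem:basic}(a) on the finite set of
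cells, then convexity, and then \eqref{eq:within} together with
$\osc(\psi-\varphi)\le8\eps$. This gives
\[
 \Gamma_{\pi_y}(\psi/2)\le C\,\Gamma_{\gamma_y}(\psi/2)
 \le C\bigl\{\Gamma_{\gamma_y}(\varphi)+\Gamma_{\gamma_y}(\psi-\varphi)\bigr\}
 \le C\,\Gamma_{\gamma_y}(\varphi).
\]
Since $\alpha(Q_j)\le C\mu(Q_j)$, the definition of $A_\eps$ and (E4) now yield
\begin{align*}
 \Var_\alpha\varphi&\le2\alpha\bigl((\varphi-\psi)^2\bigr)+C\Var_\mu(\psi/2)
 \le C\eps D(\varphi)+CA\,D_\eps(\psi/2)\\
 &\le CA\,D(\varphi)+\frac{CA\{1+(L+\log n)\osc h\}}{nm}\,\alpha(\varphi\ne0).
\end{align*}
This is \eqref{eq:defective}.

\emph{Step 4: conclusion.} We have
$\T_{\hmu}\hf-\T_{\hmu}f=-\eps\log\gamma_y(e^{h/\eps})$ and
$h=(\widehat\Phi\hf-\widehat\Phi f)-\eps\log\rho$. Lemma~\ref{lem:trunc} gives
\[
 \osc h\le CAq\eta+Cq\sqrt{\frac{A(L+\log n)\osc h}{nm}},
 \qquad\text{so}\qquad
 \osc h\le CAq\eta+\frac{CAq^2(L+\log n)}{nm}.
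\]
Let $N=nm$. Then $N\ge Lq^2\ge q^3$ and $\log n\le L+\log N$. Hence
\[
 \frac{q^2(L+\log n)}N\le2(q\eta)^2+q\eta\,N^{-1/6}\log N\le Cq\eta,
\]
and $\osc h\le CAq\eta$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}(iii)]
Let $u\in\Lip_1$ and $h=u-f$, normalized by $\mu h=0$. Let $\rho$ be the
density in \eqref{eq:marg}, and put $H^2=\mu((\sqrt\rho-1)^2)$. The function
$e^{(\Phi u(x)+\T_\mu u(y)-c(x,y))/\eps}$ has integral one under
$\mu\otimes\nu$. By Jensen's inequality, $\nu(\T_\mu\Phi u)\ge\nu(\T_\mu u)$.
Therefore
\[
 G_\eps(\Phi u)-G_\eps(u)\ge-\eps\mu(\log\rho)\ge2\eps\mu(1-\sqrt\rho)=\eps H^2 .
\]
On the other hand, $|h|\le2$ and $\rho-1=2(\sqrt\rho-1)+(\sqrt\rho-1)^2$, so
\[
 D_\eps(h)\le\mu((\rho-1)h)\le2H\sqrt{AD_\eps(h)}+2H^2 .
\]
Thus $D_\eps(h)\le8AH^2$. The gap is initially at most $2$, and each iteration
multiplies it by at most $1-\eps/(8A)$.

It remains to show that $\osc(\Phi u-f)\le C\sqrt{V/m}$, where $V=\Var_\mu h$.
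If $V\ge\eps^2m$, this follows from Lemma~\ref{lem:basic}(d) and
nonexpansiveness. Otherwise $|h|\le2\eps$, and
\[
 |\T_\mu u(y)-g(y)|\le|\pi_yh|+\Gamma_{\pi_y}(h)
 \le C\sqrt{\pi_yh^2}\le C\sqrt{V/m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
Let $f',g',p'$ and $\pi'=p'\,\mu\otimes\nu$ correspond to $\eps'$. Using $\pi'$
as a competitor in the primal problem at $\eps$ gives
\[
 G_\eps(f)\le\mu f'+\nu g'-\eps\theta\,\pi'(\log p').
\]
The inequality $\log s\le s-1$ gives
\[
 G_\eps(f')=\mu f'+\nu g'-\eps\int\log\mu\bigl(p'(\cdot,y)^{1+\theta}\bigr)\nu(\dd y)
 \ge\mu f'+\nu g'-\eps\,\pi'(p'^{\,\theta}-1).
\]
We have $p'\le e/m$, so $\theta\log p'\le1$. Also $\Theta(t)\le t^2$ for
$t\le1$, and $s\log^2s\le1$ on $(0,1]$. Consequently
\[
 D_\eps(f'-f)\le\eps\,\pi'\Theta(\theta\log p')
 \le\eps\theta^2\{1+\log^2(e/m)\}\le\eps^2m/A .
\]
By Lemma~\ref{lem:basic}(d), $\osc(f'-f)\le4\eps$. Since $\theta\le\eps$, we
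get $\osc_x\log(p'/p)\le4+2\theta/\eps\le6$, and hence $\pi'_y\ge e^{-6}\pi_y$.
If $h\in\cH_{\eps'}$, then $\eps h/\eps'\in\cH_\eps$, and \eqref{eq:var} gives
$D_{\eps'}(h)\ge e^{-6}D_\eps(\eps h/\eps')\ge\Var_\mu(h)/(4e^6A)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
Put $\zeta=\lambda-\lambda'$, $\mu_t=\mu_*+t\zeta$ and $b=3r+6\eps$. For all
$t\in\R$ define
\[
 F(t)=\sup\bigl\{\mu_*w+t\,\zeta w+\nu(\T_{\mu_*}w):\ |\zeta w|\le b\bigr\},
\]
where $w$ is bounded and Borel, or continuous if $\eps=0$. The function $F$ is
finite at $0$, convex and $b$-Lipschitz. So $F''$ is a nonnegative measure of
mass at most $2b$.

For $|t|\le a$, the density $\rho_t=\mathrm d\mu_t/\mathrm d\mu_*$ has a version
with values in $[1/2,3/2]$. The substitution $w=u+\eps\log\rho_t$ turns the
expression in the supremum into $G_\eps(u)+\eps\mu_t(\log\rho_t)$, where
$G_\eps$ is the objective of $(\mu_t,\nu)$. Let $f$ be a potential of this pair
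and put $w_t=f+\eps\log\rho_t$. For $h\in\cH_\eps$,
\[
 |\zeta(w_t+h)|\le r+\eps\log3+2r+4\eps\le b .
\]
Hence $w_t$ attains $F(t)$, and for all $q\in\R$,
\begin{equation}\label{eq:support}
 F(t+q)\ge F(t)-D_\eps(h)+q\,\zeta(w_t+h).
\end{equation}

By the Hardy--Littlewood maximal inequality, all $t$ outside a set of Lebesgue
measure $Cb/s$ satisfy $F''([t-q,t+q])\le sq/2$ for every $q>0$. At such a
point $F$ is differentiable, and
\[
 F(t+q)\le F(t)+qF'(t)+sq^2/4\qquad(q\in\R).
\]
Taking $h=0$ in \eqref{eq:support} shows that $F'(t)=\zeta w_t$. For general
$h$ we then get $D_\eps(h)\ge q\,\zeta h-sq^2/4$. The choice $q=2\zeta h/s$
gives $(\zeta h)^2\le sD_\eps(h)$.

For later use, we note that $\{R_\eps(\zeta)>s\}$ and $\{A_\eps>s\}$ are Borel
sets of parameters in our models. For $\eps>0$ they are open, because each
$D_\eps(h)$ is continuous in $\mu$ for total variation. For $\eps=0$ the first
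is a projection of a $\sigma$-compact set, by the Arzel\`a--Ascoli theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\bar k\ge1$ with $\eps/4<2^{-\bar k}\le\eps/2$, so that
$\bar k\le C\ell$. We have $\mu\ge w_k\lambda_{k,z}/4$, and every ball
$B(x,\eps/2)$ contains a ball $B(z,2^{-\bar k-1})$ with $z\in Z_{\bar k+1}$.
Therefore
\begin{equation}\label{eq:mass}
 m_\eps\ge\sigma\eps^d/(C\ell^2).
\end{equation}

Let $\zeta_{k,z}=\lambda_{k,z}-\lambda_{k-1,z^-}$ and
$R_{k,z}=R_\eps(\zeta_{k,z})$. Condition on all variables except $\xi_{k,z}$,
and let $\mu_*$ correspond to $\xi_{k,z}=1/2$. Lemma~\ref{lem:line} applies with
$a=w_k/4$ and $r=5\cdot2^{-k}$. For $k\le\bar k$ it gives
\begin{equation}\label{eq:links}
 \Prob(R_{k,z}>s)\le\frac{Ck^22^{k(d-1)}}{\sigma s}.
\end{equation}
Since $d\ge1$, this is at most $b/s$ with $b=C\sigma^{-1}\ell^2\eps^{1-d}$.

For $x\in\cX$, let $z_{\bar k}(x)$ be a nearest point of $Z_{\bar k}$, and let
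$z_{k-1}(x)$ be the parent of $z_k(x)$. Write $\lambda_0$ for the measure at
level $0$. Then
\begin{equation}\label{eq:chain}
 h(x)-\lambda_0h=\bigl\{h(x)-\lambda_{\bar k,z_{\bar k}(x)}h\bigr\}
 +\sum_{k=1}^{\bar k}\zeta_{k,z_k(x)}h .
\end{equation}
Let $h\in\cH_\eps$. By Lemma~\ref{lem:basic}(c), the square of the first term
is at most $C\eps\{\omega_h(x)+D_\eps(h)/w_{\bar k}\}$. The square of the sum
is at most $\bar kD_\eps(h)\sum_kR_{k,z_k(x)}$. Integrate with respect to
$\mu$, and use $\mu\le\frac32\bar\mu$, where $\bar\mu=\E\mu$. We obtain
\begin{equation}\label{eq:Abound}
 A_\eps\le1+\frac{C\eps}{w_{\bar k}}+C\bar k^2\,\overline R,\qquad
 \overline R=\frac1{\bar k}\sum_{k=1}^{\bar k}\int R_{k,z_k(x)}\,\bar\mu(\dd x).
\end{equation}
The first two terms are at most $Cb$.

The variable $\overline R$ is a convex combination, with deterministic weights,
of $N\le C\eps^{-d}$ variables $R_{k,z}$. The probability that one of them
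exceeds $Ns$ is at most $b/s$. Each satisfies
$\E[R_{k,z}\mathbf 1_{\{s<R_{k,z}\le Ns\}}]\le b(1+\log N)$. By Markov's
inequality,
\[
 \Prob(\overline R>2s)\le(2+\log N)\,b/s .
\]
So $\overline R\le C\ell b/\beta$ with probability at least $1-\beta$, and
\eqref{eq:Abound} gives the bound on $A_\eps$. The other assertions follow from
\eqref{eq:mass} and Theorem~\ref{thm:det}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
Here constants may also depend on $\sigma$ and $r$. We use only the bounds
\begin{equation}\label{eq:inputs}
 \Prob(A_\eps>s)\le C\ell^5\eps^{-a_0}/s,\qquad m_\eps\ge\eps^d/(C\ell^2),
\end{equation}
which hold with $a_0=d-1$. For dyadic $\eps$, the Borel--Cantelli lemma gives
$A_\eps=O(\eps^{-a})$ almost surely, for every $a>a_0$.

Now let $a>2a_0+d+1$ and consider the interval $[2^{-i-1},2^{-i}]$, $i\ge1$.
Put $A=2^{ia}$ and $m=2^{-id}/(Ci^2)$. Lemma~\ref{lem:cont} permits the step
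$\theta_i=i^{-2}2^{-i(1+d+a)/2}/C$ throughout the interval. Cover the interval
by a geometric grid of ratio $1+\theta_i$, starting at its left endpoint. The
probability that $A_\eps>A$ at some grid point is at most
\[
 C\theta_i^{-1}\,i^5\,2^{i(a_0-a)}\le Ci^7\,2^{i(2a_0+d+1-a)/2},
\]
which is summable. Almost surely, for all large $i$, we thus have
$A_\eps\le C2^{ia}$ on the whole interval. On the finitely many remaining
intervals, $A_\eps$ is bounded by \eqref{eq:var} and the inequality
$p\ge e^{-2/\eps}$. Hence $\sup_\eps\eps^aA_\eps<\infty$.

In both cases, Theorem~\ref{thm:det} gives the conclusions for every $r>a+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
At $\eps=0$, the bound \eqref{eq:links} holds for every $k$. A union bound over
$z\in Z_k$ and the Borel--Cantelli lemma give, almost surely, a finite $K_1$
with
\[
 \max_{z\in Z_k}R_{k,z}\le K_1^2\,k^4\,2^{k(2d-1)}\qquad\text{for all }k\ge1 .
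\]
Apply \eqref{eq:chain} to $h\in\Lip_2$, with an arbitrary depth $k$ in place of
$\bar k$. This yields
\[
 \|h-\lambda_0h\|_\infty\le4\cdot2^{-k}+CK_1k^2\,2^{k(d-1/2)}\sqrt{D_0(h)} .
\]
If $D_0(h)=0$, then $h$ is constant, which proves uniqueness. Otherwise choose
$2^{-k}\asymp D_0(h)^{1/(2d+1)}$. For $\vartheta<\vartheta'<1/(2d+1)$ we obtain
a finite $K_2$ with
\begin{equation}\label{eq:holder}
 \osc h\le K_2D_0(h)^{\vartheta'}\qquad\text{for all }h\in\Lip_2 .
\end{equation}

Let primes refer to $(\mu',\nu')$. For $u\in\Lip_1$, the function
$\min_x\{c(x,\cdot)-u(x)\}$ is $1$-Lipschitz, so $|G_0(u)-G_0'(u)|\le W$. Hence
\begin{equation}\label{eq:W}
 D_0(f'_\eps-f_0)\le2W+\max G_0'-G_0'(f'_\eps).
\end{equation}
The last difference vanishes if $\eps=0$. If $\eps>0$, then
\[
 \min_x\{c(x,y)-f'_\eps(x)\}=g'_\eps(y)-\eps\log\max_xp'(x,y),\qquad
 \max_xp'(x,y)\le e^2\sum_{j=1}^Jp'(z_j,y),
\]
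where $J\le M\eps^{-d}$ and each $p'(z_j,\cdot)$ has $\nu'$-integral one. By
Jensen's inequality and duality,
\[
 G_0'(f'_\eps)\ge G'_\eps(f'_\eps)-\eps\log(e^2J)\ge\max G_0'-C\eps\log(e/\eps).
\]
Combining this with \eqref{eq:holder} and \eqref{eq:W} proves the theorem,
since $\vartheta'>\vartheta$ and the loss is at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
(i) We first show that
\begin{equation}\label{eq:split}
 D_\eps(h_+)+D_\eps(-h_-)\le D_\eps(h).
\end{equation}
For $\eps>0$, both $e^{h_+/\eps}$ and $e^{-h_-/\eps}$ are nondecreasing
functions of $h$, and their product is $e^{h/\eps}$. Chebyshev's association
inequality gives $\Gamma_P(h_+)+\Gamma_P(-h_-)\le\Gamma_P(h)$, and we
integrate. For $\eps=0$, we have $\T_\mu(u\vee u')=\T_\mu u\wedge\T_\mu u'$ and
$\T_\mu(u\wedge u')\ge\T_\mu u\vee\T_\mu u'$. Thus
$G_0(u\vee u')+G_0(u\wedge u')\ge G_0(u)+G_0(u')$, and we take $u=f_0+h$ and
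$u'=f_0$.

Apply Lemma~\ref{lem:line} with $\lambda=\delta_{x_0}$, $\lambda'=\mu_0$, $r=1$
and $a=\sigma/2$, with $\mu_*$ corresponding to $t=3\sigma/2$. With probability
at least $1-\beta$, we get
$R:=R_\eps(\delta_{x_0}-\mu_0)\le C/(\sigma\beta)$. Normalize $h\in\cH_\eps$ by
$h(x_0)=0$. Then $h_+$ and $-h_-$ belong to $\cH_\eps$ and vanish at $x_0$. By
\eqref{eq:split},
\[
 \mu_0|h|=\mu_0h_++\mu_0h_-\le\sqrt{RD_\eps(h_+)}+\sqrt{RD_\eps(-h_-)}
 \le\sqrt{2RD_\eps(h)} .
\]
The stability statement follows from \eqref{eq:W} with $\eps=0$.

(ii) We have $m_\eps\ge m:=b\eps^d/C$. Keep the normalization $h(x_0)=0$, and
let $\bar h$ be the $\mu$-average of $h$ on each cell. By
Lemma~\ref{lem:basic}(c), $\mu((h-\bar h)^2)\le C\eps D_\eps(h)$. Since each
cell has mass at least $m$,
\[
 \mu\bar h^2\le(\mu|\bar h|)^2/m\le(\mu_0|h|)^2/m\le2RD_\eps(h)/m .
\]
So $A_\eps\le C+4R/m$, which is the first claim. It also gives
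\eqref{eq:inputs} with $a_0=d$. Repeat the proof of Theorem~\ref{thm:as}, and
take the union of the exceptional null sets over $\sigma=2^{-j}$, $j\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the choice of $\nu$.} The numbers $e_k=\E\mu(S_k)$ are summable
and at least $1/(2k(k+1))$. Choose a summable sequence $b_k\ge e_k$ with
$e_k/b_k\to0$, and choose $k_0$ with $\sum_{k\ge k_0}b_k\le1/2$. Independently
of $\mu$ and of each other, draw $\nu(z)$ uniformly from $[0,b_k/N_k]$, for
$z\in S_k$ and $k\ge k_0$. Put the remaining mass, which is at least $1/2$, at
$o$.

By Fatou's lemma, almost surely $\mu(S_k)\le b_k/4$ for infinitely many $k$.
For such $k$, at least half of the points of $S_k$ have $\mu(z)\le b_k/(2N_k)$.
Let $t_k=k/N_k^2$. When $k$ is large, each of these points satisfies
\begin{equation}\label{eq:tie}
 0<\nu(z)-\mu(z)\le t_k
\end{equation}
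with conditional probability $t_kN_k/b_k\ge2k/N_k$. The conditional probability
that none does is at most $e^{-k}$. By the Borel--Cantelli lemma,
\eqref{eq:tie} almost surely has a solution $z\in S_k$ for infinitely many $k$.
By Fubini's theorem we can fix one $\nu$ for which this is true for almost
every $\mu$.

Fix such a $z$ with $k$ large, and put $v=\nu(z)$ and $\Lambda=v/(3t_k)$. Then
\[
 \frac1{2k(k+1)N_k}\le v\le\frac1{2N_k},\qquad
 4\le\frac{N_k}{Ck^3}\le\Lambda\le N_k .
\]
Let $\eps$ be the largest dyadic number not exceeding $2^{-k}/(2\log N_k)$.
Then $k\asymp\log(1/\eps)$, $N_k\asymp(\eps k)^{-d}$ and $N_k\le\eps^{-d}$.

\emph{Step 2: little mass enters or leaves $z$.} Let $\pi$ be the entropic plan
of $(\mu,\nu)$, and put $P=\sum_{y\ne z}\pi(z,y)$ and
$Q=\sum_{x\ne z}\pi(x,z)$. The marginal constraints give $Q-P=\nu(z)-\mu(z)$.
For $x,y\ne z$ we have $c(z,y)+c(x,z)-c(z,z)-c(x,y)\ge2|z|$, so
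\[
 \pi(z,y)\,\pi(x,z)\le e^{-2|z|/\eps}\,\pi(z,z)\,\pi(x,y).
\]
Summing gives $PQ\le e^{-2|z|/\eps}\le N_k^{-4}$. With \eqref{eq:tie}, this
shows that $P+Q\le3t_k$.

For $0<\kappa\le1/\Lambda$, let $\nu'=\nu+\kappa v(\delta_z-\delta_o)$, so that
$|\mathrm d\nu'/\mathrm d\nu-1|\le\kappa$. Let $f'$ and $\pi'$ be the potential
and the plan of $(\mu,\nu')$, and put $s=\osc(f'-f)/\eps$. The conditional laws
$\pi'_y$ and $\pi_y$ differ by a factor of at most $e^s$. Hence
$|\mathrm d\pi'/\mathrm d\pi-1|\le(1+\kappa)e^s-1$. Passing from $\pi$ to
$\pi'$ changes $Q-P$ by $\kappa v$, so
\[
 \kappa v\le3t_k\{(1+\kappa)e^s-1\}.
\]
Since $\kappa\Lambda\le1$ and $\Lambda\ge4$, we conclude that
\begin{equation}\label{eq:sep}
 \osc(f'-f)\ge\eps\log\frac{1+\kappa\Lambda}{1+\kappa}\ge\frac{\eps\kappa\Lambda}4 .
\end{equation}

\emph{Step 3: the three assertions.} For (i), note that
$f'=\T_{\nu'}\T_\mu f'$ and $\Phi f'=\T_\nu\T_\mu f'$. Therefore
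$\osc(f'-\Phi f')\le\eps\log\frac{1+\kappa}{1-\kappa}\le3\eps\kappa$. By
\eqref{eq:sep}, $K_\eps\ge\Lambda/12$.

For (ii), take $\kappa=\frac12\sqrt{N_k/n}$, which is allowed because
$n\ge N_k^3$. Then
\[
 \mathrm{KL}(\nu'\mid\nu)\le\chi^2(\nu'\mid\nu)\le2\kappa^2v\le\frac1{4n}.
\]
By Pinsker's inequality, the two laws of the data are within $1/2$ in total
variation. Every test therefore errs with probability at least $1/4$ under one
of them. Apply this to the test that selects whichever of $f,f'$ is closer to
$\widehat f$. When it errs, the loss is at least $\frac12d_\infty(f,f')$. By
\eqref{eq:sep}, this is at least $\eps N_k^{3/2}/(Ck^3\sqrt n)$, as required.

For (iii), observe that $u\in\Lip_1$ if and only if $|u(x)-u(o)|\le|x|$ for all
$x$. For such $u$,
\[
 G_0(u)=\sum_x\{\mu(x)-\nu(x)\}\{u(x)-u(o)\}.
\]
By \eqref{eq:tie}, every potential of $(\mu,\nu)$ has $u(z)-u(o)=-2^{-k}$.
Moving $\nu$-mass $2t_k$ from $z$ to $o$ reverses this sign, and so changes the
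potential by at least $2^{-k}$ in $d_\infty$. It changes $\nu$ by at most
$2k\,2^{-k(2d+1)}$ in $W_1$. Let $k\to\infty$ along the sequence of Step~1.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tilt}]
We use the familiar variational device of adding a convex term to a concave
objective. For bounded Borel $w$ put
\[
 \mathcal J(w)=\sigma^{-1}\log\mu_0(e^{\sigma w})+\nu(\T_{\mu_0}w),\qquad
 \mu_w\propto e^{\sigma w}\mu_0,\qquad u_w=(1-\eps\sigma)w .
\]
Let $G^w$ and $f^w$ be the objective and the potential of $(\mu_w,\nu)$. Direct
substitution gives, for bounded $u$,
\begin{equation}\label{eq:tilt}
 \mathcal J(u+\eps\sigma w)-\mathcal J(w)=G^w(u)-G^w(u_w)
 +\bigl\{\sigma^{-1}\log\mu_w(e^{\sigma(u-u_w)})-\mu_w(u-u_w)\bigr\}.
\end{equation}
The term in braces is nonnegative. Hence the map $w\mapsto f^w+\eps\sigma w$
does not decrease $\mathcal J$. As $\eps\sigma\le1/2$, its $k$th iterate is the
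sum of a function in $\Lip_2$ and $(\eps\sigma)^kw$. The functional
$\mathcal J$ is Lipschitz in the supremum norm and invariant under constants.
Its supremum over all bounded $w$ therefore equals its supremum over $\Lip_2$,
which is attained by the Arzel\`a--Ascoli theorem.

Let $w\in\Lip_2$ be a maximizer and take $\mu=\mu_w$. For $u=f^w+h$ with
$h\in\cH_\eps$, we have $\osc(u-u_w)\le9$. As in Lemma~\ref{lem:basic}(a), the
term in braces is then at least $\sigma\Var_\mu(u-u_w)/C$. So \eqref{eq:tilt}
gives
\[
 G^w(u_w)-G^w(u)\ge\sigma\Var_\mu(u-u_w)/C .
\]
The case $h=0$ shows that $u_w-f^w$ is constant $\mu$-almost everywhere. The
general case then reads $D_\eps(h)\ge\sigma\Var_\mu(h)/C$.
\end{proof}

\end{document}
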